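# On Reordering the Data of a Stalled SGD: Characterizing the Buffer Needed to Overcome Stalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With learning rate $1/n$, Stochastic Gradient Descent (SGD) stalls on a perfectly conditioned regression problem: in dimension $d\ge3$, its error decays like $n^{-1/d}$. Patel (2017) attributed stalling to the learning rate, on the grounds that the order of independent observations is immaterial. We determine how far this remains true when the order is chosen from the data, using a buffer that holds $b_n$ observations at step $n$. For that regression problem, there is a sharp threshold at $b_n\sim\kappa^*\sqrt{n\log\log n}$, with $\kappa^*$ explicit. Below it, every ordering stalls almost surely with the same exponent, even if it knows the minimizer. Above it, given a large enough initial buffer, some ordering attains error $O(\sqrt{\log\log n/n})$ with high probability. This ordering need not know the minimizer if the noise has enough mass near its extremes, as uniform noise does. We also locate the threshold up to constants for smooth, strongly convex problems with bounded, nondegenerate noise. Finally, for the regression problem with learning rate $n^{-p}$, $1/2\le p<1$, and buffers of order $n^w$, $w<1/2$, we show that the best pathwise error exponent is $\max(p/2,w)$.

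## 1. Introduction

Given independent, identically distributed observations $Z_1,Z_2,\ldots$, SGD estimates the minimizer $\beta^*$ of a risk $R(\beta)=\mathbb E[l(Z,\beta)]$ by the recursion

$$\theta_n=\theta_{n-1}-\alpha_n\,\dot l(Z_{\pi(n)},\theta_{n-1}),\tag{1}$$

where $\theta_0\in\mathbb R^d$ is fixed, $\dot l$ is the gradient in $\beta$, and ordinarily $\pi(n)=n$. Suppose that $\alpha_n=c/n$ and that the smallest eigenvalue $\lambda$ of $\nabla^2R(\beta^*)$ satisfies $c\lambda<1/2$. It is classical that the error then decays only like $n^{-c\lambda}$ (Major and Révész, 1973; Nemirovski et al., 2009).

Patel (2017) showed how severe such stalling is on an ideal problem with condition number one. He argued that the order of independent observations cannot be responsible. He therefore sought a remedy in the learning rate, extending the restarts of Loshchilov and Hutter (2016). The argument is valid for any order fixed in advance, but it does not cover an order chosen after looking at the data.

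Such orders can be powerful. Selected examples can steer SGD toward a target (Liu et al., 2017), and reordering alone can corrupt training (Shumailov et al., 2021). On finite sums, balanced permutations outperform random reshuffling (Lu et al., 2022), and Cha et al. (2023), improving on Rajput et al. (2022), proved matching lower bounds for arbitrary permutations. These rates concern many passes over a stored data set with a tuned step size. Buffers have also been used to randomize badly ordered data (Xu et al., 2022). To our knowledge, the amount of reordering needed to repair a given learning rate in a single pass has not been determined.

In this work, we measure reordering by the number of observations that have been read but not yet used. In particular,

1. in Section 2, we prove that on the ideal problem with $d\ge3$ and $\alpha_n=1/n$, no ordering changes the stalling exponent while the buffer stays below an explicit threshold. We also give a lower bound for a more general problem.
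2. in Section 3, we construct orderings which show that this threshold is sharp, including its constant, and that its order of magnitude is correct for the general problem.
3. in Section 4, we treat the ideal problem with $\alpha_n=n^{-p}$, $1/2\le p<1$, where the benefit of a buffer is gradual.

In Section 5, we conclude. All proofs are in the appendix.

## 2. Stalling

In Subsection 2.1, we recall the ideal problem and define orderings. In Subsection 2.2, we state the main lower bound, which we extend in Subsection 2.3. In Subsection 2.4, we explain where the threshold comes from.

### 2.1 Ideal Problem and Ordering Definitions

**Problem 1 (Ideal Problem; Patel, 2017).** Let $X$ be uniform on the columns of a $d\times d$ orthogonal matrix $Q$. Let $\epsilon$ be independent of $X$, symmetric and bounded, with variance $\sigma^2>0$ and essential supremum $M$. Estimate $\beta^*$ from independent copies of $Z=(X,Y)$, where $Y=X'\beta^*+\epsilon$, using the loss $\frac12(Y-X'\beta)^2$.

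A *capacity* is a nondecreasing sequence of nonnegative integers $(b_n)_{n\ge0}$. Let $\mathcal G_n$ be generated by $Z_1,\ldots,Z_{n+b_n}$ and any independent randomization.

**Definition 1.** An *ordering with capacity $(b_n)$* is a random injection $\pi:\mathbb N\to\mathbb N$ such that $\pi(n)\le n+b_n$ and $\pi(n)$ is $\mathcal G_n$-measurable.

After step $n$, the *buffer* $B_n=\{1,\ldots,n+b_n\}\setminus\{\pi(1),\ldots,\pi(n)\}$ has $b_n$ elements. An ordering may remember everything it has read, hold observations forever, and depend on $\beta^*$. Throughout, we write

$$a_n=\sqrt{n\log\log(n+16)}.$$

### 2.2 Stalling in Every Order

Define

$$\kappa^*=\frac{\sigma}{M}\,\frac{\sqrt{d(d-2)/2}}{d-1}.\tag{2}$$

**Theorem 1.** *Consider Problem 1 with $d\ge3$ and $\alpha_n=1/n$. If $\limsup b_n/a_n<\kappa^*$, then for every ordering with capacity $(b_n)$, the sequence $n^{1/d}(\theta_n-\beta^*)$ converges almost surely to a limit that is almost surely nonzero.*

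Thus, below the threshold, no ordering has even a small chance of improving the rate. Patel's experiments use $d=100$ and uniform noise, for which $\kappa^*\approx0.408$.

### 2.3 A More General Problem Definition

Write $G(z,\beta)=-\dot l(z,\beta)$ and $\xi(z)=G(z,\beta^*)$.

**Problem 2 (General Problem).** Estimate $\beta^*$ under the following assumptions. The risk is strongly convex, with $\nabla R=\mathbb E[\dot l]$. Each $l(z,\cdot)$ is convex with an $L$-Lipschitz gradient. The noise $\xi(Z)$ is bounded and has nonsingular covariance. Finally, there are symmetric matrices $H(z)$ and a constant $L_2\ge0$ such that

$$\|G(z,\beta^*+e)-\xi(z)+H(z)e\|\le L_2\|e\|^2\quad\text{for all }z,e.$$

Let $H=\mathbb E[H(Z)]$, and let $\lambda>0$ be its smallest eigenvalue. Quadratic losses have $L_2=0$. Problem 1 is a special case with $H=I/d$.

**Theorem 2.** *Consider Problem 2 with $\alpha_n=c/n$ and $c\lambda<1/2$. There is $\kappa_1>0$ such that, if $\limsup b_n/a_n<\kappa_1$, every ordering with capacity $(b_n)$ satisfies*

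$$\limsup_{n\to\infty}n^\gamma\|\theta_n-\beta^*\|=\infty\quad\text{almost surely}$$

*for every $\gamma>\max(c\lambda,1/4)$. If $L_2=0$, this holds for every $\gamma>c\lambda$.*

### 2.4 Mechanism of the Threshold

The following heuristic explains (2). Let $\mu=1/d$, and consider the sum of the coordinates of $n^\mu(\theta_n-\beta^*)$. Noise used at step $k$ enters this sum with weight about $k^{\mu-1}$. Holding an observation for one step lowers its weight by about $(1-\mu)k^{\mu-2}$. Hence, all reordering after step $n$ can move the limit by about

$$M(1-\mu)\sum_{k>n}k^{\mu-2}b_k.$$

The unread observations move the limit by $\sum_{k>n}k^{\mu-1}\epsilon_k$, which obeys a law of the iterated logarithm. To drive the limit to zero, the ordering must be able to cancel every late fluctuation of this sum. Equating the two quantities gives (2).

This calculation ignores that reordering also changes the random contractions applied to each noise term, an effect of the same order. The proof uses two quadratic functions of the buffer to show that this effect cannot lower the threshold.

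## 3. Reordering

In Subsection 3.1, we state a greedy ordering. In Subsection 3.2, we show that it matches the lower bounds.

### 3.1 Reordering Algorithm

The algorithm takes a burn-in length $n_0$, an initial buffer size $m$, and a *guide* $(y_n)$, where $y_n\in\mathbb R^d$ is known after step $n$. An observation is *available* if it has been read but not used. At step $n$, read as far as the capacity allows, and then choose as follows.

1. If $n\le n_0$, use the newest observation.
2. If $n>n_0$ is a power of two, use the oldest available observation.
3. Otherwise, use an available $Z_j$ that maximizes $(y_{n-1}-\theta_{n-1})'G(Z_j,\theta_{n-1})$.

The second rule ensures that every observation is eventually used. The third is a first-order version of the teaching rule of Liu et al. (2017). Here, however, rejected observations stay in the buffer. The guide must be designed so that the buffer never fills with observations that all point the wrong way.

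We call the ordering *data-driven* if its guide does not use $\beta^*$. Its tuning constants may depend on the noise law. The integers $n_0$ and then $m$ need only be sufficiently large.

### 3.2 Mathematical Details

We use the following edge condition, which holds for uniform and for two-point noise: for some $c_0>0$,

$$\mathbb P[\epsilon\ge M-x]\ge c_0x\quad\text{for }0<x\le M.\tag{3}$$

**Theorem 3.** *Consider Problem 1 with $d\ge3$ and $\alpha_n=1/n$. For every $\kappa>\kappa^*$ and $\delta>0$, there are an integer $m$ and an ordering with capacity $m+\lfloor\kappa a_n\rfloor$ such that, with probability at least $1-\delta$,*

$$\|\theta_n-\beta^*\|=O\left(\sqrt{\log\log n/n}\right).\tag{4}$$

*If (3) holds, the ordering can be taken to be data-driven.*

The rate (4) is the almost sure rate of ordinary least squares. Since Theorem 1 also allows any additive constant $m$, the best exponent jumps from $1/d$ to the least squares value $1/2$ at $\kappa^*$. The threshold is less than $\sigma/(M\sqrt2)$ in every dimension.

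Restarting the learning rate at deterministic times cannot produce such a gain in mean square. With the arrival order, the first step after a restart injects variance $\sigma^2$, and after $k$ steps an amount of order $k^{-2/d}$ remains (Patel, 2017, Theorem 1). Combined with reordering, however, restarts remove both $m$ and $\delta$.

**Corollary 1.** *In the setting of Theorem 3, assume (3) and let $\kappa>\kappa^*$. There are a data-driven ordering with capacity $\lfloor\kappa a_n\rfloor$ and data-driven restart times such that, almost surely, only finitely many restarts occur and (4) holds.*

These restart times depend on the iterates, so they fall outside the independence assumption in Patel's restart theorem. For the general problem, reordering can make the last iterate agree with the empirical risk minimizer to first order.

**Theorem 4.** *Consider Problem 2 with $\alpha_n=c/n$ for any $c>0$, and let $\hat\beta_n$ minimize the empirical risk of the first $n$ observations. There is $\kappa_2<\infty$ such that, for every $\delta>0$, some data-driven ordering with a capacity of the form $m+\lfloor\kappa_2a_n\rfloor$ satisfies $\|\theta_n-\hat\beta_n\|=O(n^{-3/4})$ with probability at least $1-\delta$.*

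**Remark 1.** These results are asymptotic, and $m$ may be very large. The data-driven guides are built from estimators that are already accurate. The constructions serve to show that the lower bounds cannot be improved, and we do not propose them as replacements for those estimators.

## 4. The Remaining Learning Rates

Patel's experiments also use $\alpha_n=n^{-p}$ with $p=0.5,\ldots,0.9$. For these learning rates, the exponent improves continuously with the buffer.

**Theorem 5.** *Consider Problem 1 with $\alpha_n=n^{-p}$ and $1/2\le p<1$. Let $0\le w<1/2$ and $\gamma^*=\max(p/2,w)$.*

1. *If $b_n=O(n^w)$ and $\gamma>\gamma^*$, then every ordering with capacity $(b_n)$ satisfies $\limsup n^\gamma\|\theta_n-\beta^*\|=\infty$ almost surely.*
2. *If $\gamma<\gamma^*$ and $\delta>0$, then some data-driven ordering with a capacity of the form $m+\lfloor n^w\rfloor$ satisfies $\|\theta_n-\beta^*\|=O(n^{-\gamma})$ with probability at least $1-\delta$.*

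At the level of exponents, the best error is therefore $\min(\sqrt{\alpha_n},1/b_n)$. For $p=1$ and $d\ge3$, Theorem 1 shows that none of these buffers improves the rate at all.

## 5. Conclusions

We determined how much reordering is needed to overcome stalling. On the ideal problem with $d\ge3$ and learning rate $1/n$, the claim that order does not affect stalling extends to all data-dependent orderings with buffers asymptotically below $\kappa^*\sqrt{n\log\log n}$. It fails for every larger constant.

One future direction is to find the exact constant for Problem 2. Another is to find it for data-driven orderings when (3) fails, where the cost of estimating $\beta^*$ may raise the threshold.

## Appendix A. Proofs

Write $e_n=\theta_n-\beta^*$, $\Delta x_k=x_k-x_{k-1}$, $T(n)=n+b_n$, $\xi_j=\xi(Z_j)$ and $S_n=\sum_{j=1}^n\xi_j$. For the observation used at step $k$, write $\tilde\xi_k=\xi_{\pi(k)}$, $\tilde H_k=H(Z_{\pi(k)})$ and $\tilde G_k=G(Z_{\pi(k)},\theta_{k-1})$.

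In Problem 1, we rotate coordinates so that $Q=I$. Each update then replaces one coordinate of the error by a convex combination of itself and a noise value. Hence $\|e_n\|_\infty\le\max(M,\|e_0\|_\infty)$.

Define

$$q_k=\sum_{j\in B_k}\xi_j,\qquad P_k=\sum_{j\in B_k}(H(Z_j)-H).$$

Let $\zeta_k$ and $\chi_k$ be the corresponding sums over $T(k-1)<j\le T(k)$. They are centered and independent of $\mathcal G_{k-1}$, and

$$\tilde\xi_k=\zeta_k-\Delta q_k,\qquad \tilde H_k-H=\chi_k-\Delta P_k.\tag{5}$$

Since $\tilde G_k=\Delta e_k/\alpha_k$, summation by parts gives, for $1\le s<n$,

$$q_n-q_s=S_{T(n)}-S_{T(s)}-\frac{e_n}{\alpha_n}+\frac{e_s}{\alpha_s}+\sum_{s<k\le n}\left[e_{k-1}\Delta(1/\alpha_k)-(\tilde\xi_k-\tilde G_k)\right].\tag{6}$$

Here $\|\tilde\xi_k-\tilde G_k\|\le L\|e_{k-1}\|$, and in Problem 1 this difference equals $\tilde H_ke_{k-1}$. We also use the elementary inequality

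$$\|x+z\|\le\|x\|+\frac{x'z}{\|x\|}+\frac{\|z\|^2}{2\|x\|}\qquad(x\ne0).\tag{7}$$

### A.1 Lower Bounds

For $0<\mu<1/2$, put $\nu=1/2-\mu$ and $\phi_n=n^{\mu-1}a_n$. Then

$$\sum_{k>n}k^{\mu-2}a_k\sim\phi_n/\nu.\tag{8}$$

The first lemma adapts the classical proof of the law of the iterated logarithm, using two standard bounds.

- A martingale started at zero, with increments bounded by $C$ and total predictable variance at most $A$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2A+2Cx))$ (Freedman, 1975).
- Let $W_j$ have variance $A_j$ and be a sum of independent centered terms bounded by $C_j$. If $x_j\to\infty$ and $x_jC_j/\sqrt{A_j}\to0$, then $\log\mathbb P[W_j\ge x_j\sqrt{A_j}]\sim-x_j^2/2$ (Kolmogorov's exponential bounds; Stout, 1974, Theorem 5.2.2).

**Lemma 1.** *Let $(D_k)$ be real martingale differences with $|D_k|\le C$. Suppose their conditional variances are at most deterministic numbers $v_k$, with $n^{-1}\sum_{k\le n}v_k\to v$. Put $W_{s,t}=\sum_{s<k\le t}k^{\mu-1}D_k$.*

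*(a) For each $\eta>0$, the probability that $|W_{s,t}|\le(\sqrt{v/\nu}+\eta)\phi_s$ for all $t\ge s\ge n_0$ tends to one as $n_0\to\infty$. The rate depends only on $C,(v_k),\mu,\eta$.*

*(b) Suppose also that $D_k$ is independent of the past with variance $v_k$, and that $v>0$. Then every adapted real sequence $(x_n)$ satisfies $\limsup|x_n+W_{n,\infty}|/\phi_n\ge\sqrt{v/\nu}$ almost surely.*

**Proof.** Partial summation gives

$$\sum_{k>s}k^{2\mu-2}v_k=\left(\frac{v}{2\nu}+o(1)\right)s^{-2\nu}.$$

Let $s_j=\lfloor\Lambda^j\rfloor$ with $\Lambda>1$, so that $\log\log s_j\sim\log j$.

(a) By Freedman's inequality, the events $\sup_t|W_{s_j,t}|>(\sqrt{v/\nu}+\eta/3)\phi_{s_j}$ have summable probabilities. Restricting to $t\le s_{j+1}$ replaces $v$ by $v(1-\Lambda^{-2\nu})$ in the variance bound. Hence, for $\Lambda$ close to one, the events $\max_{t\le s_{j+1}}|W_{s_j,t}|>\eta\phi_{s_j}/3$ also have summable probabilities. For $s_j\le s<s_{j+1}$, we have $W_{s,t}=W_{s_j,t}-W_{s_j,s}$ and $\phi_{s_j}/\phi_s\le\Lambda^\nu+o(1)$. The claim follows on taking $\Lambda$ close enough to one.

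(b) Fix $\eta\in(0,1)$. For large $j$, Kolmogorov's bound shows that each of the two events

$$\pm W_{s_j,s_{j+1}}\ge(1-\eta)\sqrt{v(1-\Lambda^{-2\nu})/\nu}\;\phi_{s_j}$$

has probability at least $1/j$. Both are independent of the past at time $s_j$. By the conditional Borel–Cantelli lemma, the event whose sign agrees with $x_{s_j}$ occurs infinitely often, where we take the plus sign if $x_{s_j}=0$. By (a), eventually $|W_{s_{j+1},\infty}|\le(\sqrt{v/\nu}+1)\Lambda^{-\nu}\phi_{s_j}$. Now let $\Lambda\to\infty$ and $\eta\to0$. ∎

An ordering remains admissible when its capacity is enlarged. In proving Theorems 1 and 2, we may therefore assume that $b_n=m+\lfloor\kappa a_n\rfloor$, with $\kappa>0$ below the stated threshold. Then $\zeta_k$, $\chi_k$, $\Delta q_k$ and $\Delta P_k$ are uniformly bounded.

The next proof adds the pending updates to the iterate, as in analyses of error feedback (Stich et al., 2018).

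**Lemma 2.** *Consider Problem 2 with such a capacity, $\alpha_n=c/n$ and $\mu=c\lambda<1/2$. Let $u\ne0$ satisfy $Hu=\lambda u$, let $v=\operatorname{Var}(u'\xi(Z))$, and put*

$$U_k=(1-\mu)u'q_{k-1}+c\,u'P_{k-1}\tilde\xi_k.$$

*Let $\gamma>0$, with $\gamma>1/4$ unless $L_2=0$. Almost surely on the event that $\|e_n\|=O(n^{-\gamma})$ and $n^\mu u'e_n\to0$,*

$$\limsup_{n\to\infty}\frac1{\phi_n}\Big|\sum_{k>n}k^{\mu-2}U_k\Big|\ge\sqrt{v/\nu}.\tag{9}$$

**Proof.** Consider a path on which $(e_k)$ is bounded. By (1) and $\mu u'=cu'H$,

$$\Delta(k^\mu u'e_k)=ck^{\mu-1}u'\big[\tilde\xi_k-(\tilde H_k-H)e_{k-1}\big]+O\big(k^{\mu-2}+L_2k^{\mu-1}\|e_{k-1}\|^2\big).$$

Put $f_k=q_k-P_ke_k$. By (5), the vector in square brackets equals

$$\zeta_k-\chi_ke_{k-1}-\Delta f_k-P_k\Delta e_k.$$

Moreover, $k\Delta e_k=c\tilde\xi_k+O(\|e_{k-1}\|)$, and

$$\Delta(k^{\mu-1}f_k)=k^{\mu-1}\Delta f_k-(1-\mu)k^{\mu-2}f_{k-1}+O(k^{\mu-3}b_k).$$

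Therefore $x_k=k^\mu u'e_k+ck^{\mu-1}u'f_k$ satisfies

$$\begin{aligned}\Delta x_k={}&ck^{\mu-1}u'(\zeta_k-\chi_ke_{k-1})-ck^{\mu-2}U_k\\&+O\big(k^{\mu-2}(1+b_k\|e_{k-1}\|)+L_2k^{\mu-1}\|e_{k-1}\|^2\big).\end{aligned}\tag{10}$$

On the stated event, $x_k\to0$, and the remainders in (10) sum over $k>n$ to $o(\phi_n)$. The terms containing $\chi_k$ also sum to $o(\phi_n)$. To see this, apply Lemma 1(a) with $v=0$ to $u'\chi_ke_{k-1}\mathbf 1\{\|e_{k-1}\|\le k^{-\gamma/2}\}$, and note that the indicator is eventually one. Summing (10) now gives

$$x_n/c+\sum_{k>n}k^{\mu-1}u'\zeta_k=\sum_{k>n}k^{\mu-2}U_k+o(\phi_n).$$

The variance of $u'\zeta_k$ is $v(1+\Delta b_k)$, whose Cesàro means tend to $v$. Lemma 1(b) gives (9). ∎

**Proof of Theorem 1.** Here $c=1$, $\mu=1/d$ and $L_2=0$. The errors are uniformly bounded, and every vector is an eigenvector of $H$. The right side of (10) is a martingale difference with summable variances, plus a summable term of size $O(k^{\mu-2}b_k)$. Hence $x_n$ converges almost surely. Since $x_n-n^\mu u'e_n\to0$, the sequence $n^\mu e_n$ has an almost sure limit $V$.

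Take $u=(1,\ldots,1)'$, so that $v=\sigma^2$. We show that (9) fails almost surely. Lemma 2 with $\gamma=\mu$ then gives $\mathbb P[u'V=0]=0$.

Call a sequence $(r_k)$ *negligible* if $\sum_{k>n}k^{\mu-2}r_k=o(\phi_n)$ almost surely. The following are negligible:

- bounded sequences;
- martingale differences of size $O(b_k)$, by Lemma 1(a) applied to $r_k/k$;
- increments of a sequence of size $O(b_k^2)$, since summation by parts bounds the sum by $O(n^{\mu-1}\log\log n)$.

The matrix $P_k$ is diagonal with trace zero. Its entry $P_{k,i}$ is the number of buffered observations in coordinate $i$, minus $\mu b_k$. Define

$$\Phi_k=\sum_iP_{k,i}q_{k,i},\qquad\Psi_k=\frac12\sum_iP_{k,i}^2.$$

Suppose step $k$ uses an observation with coordinate $J$ and noise $\tilde\epsilon$. Abbreviate $P_i=P_{k-1,i}$ and $q_i=q_{k-1,i}$. By (5),

$$\Delta q_{k,i}=\zeta_{k,i}-\mathbf 1\{J=i\}\tilde\epsilon,\qquad\Delta P_{k,i}=\chi_{k,i}-\mathbf 1\{J=i\}+\mu.$$

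Consequently,

$$\begin{aligned}\Delta\Phi_k&=\sum_i(P_i\zeta_{k,i}+q_i\chi_{k,i})-P_J\tilde\epsilon-q_J+\mu\sum_iq_i+O(1),\\ \Delta\Psi_k&=\sum_iP_i\chi_{k,i}-P_J+O(1).\end{aligned}$$

In each line, the first sum is a martingale difference of size $O(b_k)$. Also, $U_k=(1-\mu)\sum_iq_i+P_J\tilde\epsilon$. The first line therefore shows that $U_k-\sum_{i\ne J}q_i$ is negligible, and the second shows that $P_J$ is negligible.

Counting the buffered observations outside coordinate $J$ gives

$$\Big|\sum_{i\ne J}q_i\Big|\le M\big((1-\mu)b_{k-1}-P_J\big).$$

By (8), the left side of (9) is thus at most $M(1-\mu)\kappa/\nu$. This is less than $\sigma/\sqrt\nu$, because

$$\kappa<\kappa^*=\frac{\sigma\sqrt\nu}{M(1-\mu)}.\qquad\blacksquare$$

**Proof of Theorem 2.** Let $u$ be a unit eigenvector for $\lambda$. We have $|U_k|\le Cb_k$, where $C$ depends only on $c$ and the problem. Put $\kappa_1=\sqrt{v\nu}/C$. For $\kappa<\kappa_1$, (8) shows that (9) fails. Since $\gamma>\mu$, the bound $\|e_n\|=O(n^{-\gamma})$ implies $n^\mu u'e_n\to0$. By Lemma 2, this bound has probability zero. ∎

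### A.2 Upper Bounds

Renumber the first $m$ observations as $Z_{1-m},\ldots,Z_0$. In the constructions, $b_n$ denotes the growing part of the capacity, either $\lfloor\kappa a_n\rfloor$ or $\lfloor n^w\rfloor$. The newest observation at step $n$ is $Z_{T(n)}$, the buffer has $m+b_n$ elements, and (5) and (6) still hold.

Fix $r>0$ such that $\mathbb P[u'\xi<-r]>0$ for every unit vector $u$. In Problem 2, any $r$ below the positive number $\min_u\mathbb E[(u'\xi)_-]$ works. In Problem 1, any $r<M/\sqrt d$ works, because some coordinate of $u$ has modulus at least $1/\sqrt d$. Since $\mathbb E\xi=0$, compactness gives

$$4\psi:=\min_{\|u\|=1}\mathbb E[\max(u'\xi,-r)]>0.$$

Let $\alpha_n=cn^{-p}$. Fix $\tau\in(0,p)$, and put $h_s=\lceil s^\tau\rceil$ and $\ell_s=\alpha_sh_s$. Given $\varepsilon_0>0$, let $\mathcal E$ be the event on which $\|e_{n_0}\|\le\varepsilon_0$ and

$$\|S_t-S_s\|+\Big\|\sum_{s<j\le t}(H(Z_j)-H)\Big\|\le\sqrt{t-s}\,\log t\qquad(0\le s\le t,\ t\ge n_0),\tag{11}$$

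$$\sum_{s<k\le s+h_s}\max(u'\xi_{T(k)},-r)\ge3\psi h_s\qquad(s\ge n_0,\ \|u\|=1).\tag{12}$$

This event does not involve $m$, and its probability tends to one as $n_0\to\infty$. For (11) and (12), this follows from Hoeffding's inequality and a union bound, with a finite net for $u$. During the burn-in, the algorithm is ordinary SGD. Writing $\lambda_0$ for the strong convexity constant, we have

$$\mathbb E\|e_n\|^2\le(1-2\lambda_0\alpha_n+2L^2\alpha_n^2)\,\mathbb E\|e_{n-1}\|^2+O(\alpha_n^2).$$

Hence $e_{n_0}\to0$ in probability, uniformly over bounded $e_0$.

**Lemma 3.** *There are $\varepsilon_0,C>0$, depending only on the problem and $r$, with the following property. For every large $n_0$, there is a deterministic $n_1\ge n_0$, independent of $m$, such that on $\mathcal E$ the conditions*

*(a) $\|q_n\|\le r(m+b_n)$ for $n_0\le n<N$, and*

*(b) $\|y_s-\beta^*\|\le\varepsilon_0$ and $\|y_t-y_s\|\le\varepsilon_0\ell_s$ whenever $n_0\le s\le t\le s+h_s$*

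*imply $\|\theta_n-y_n\|\le C\ell_n$ for $n_1\le n\le N$.*

**Proof.** Put $\Gamma=1+\sup\|\xi\|$ and $D_n=y_n-\theta_n$. Choose $\Lambda>2\Gamma$ large and $\varepsilon_0\le1$ small so that

$$4L\varepsilon_0\le1,\qquad 8\Gamma^2/\Lambda+4L\varepsilon_0\le\psi/2,\qquad\varepsilon_0+2\Gamma^2/\Lambda\le\psi.$$

Starting at $n_0$, divide time into blocks $(s,s']$ with $s'=s+h_s$. Suppose $\|D_s\|\le2\varepsilon_0$, as holds for the first block. For large $n_0$ we have $\Gamma\ell_s\le\varepsilon_0$. Induction within the block then gives

$$\|e_n\|\le4\varepsilon_0,\qquad\|G(\cdot,\theta_n)\|\le\Gamma,\qquad\|D_n-D_s\|\le2\Gamma\ell_s.\tag{13}$$

Suppose that $s'\le N$ and $\|D_s\|\ge\Lambda\ell_s$, and put $u=D_s/\|D_s\|$. Throughout the block, $D_n/\|D_n\|$ is within $4\Gamma/\Lambda$ of $u$. At a greedy step, every available $Z_j$ therefore satisfies

$$u'\tilde G_n\ge u'\xi_j-8\Gamma^2/\Lambda-4L\varepsilon_0\ge u'\xi_j-\psi/2.$$

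The newest observation is available. By (a), the average of $u'\xi_j$ over $B_{n-1}$ is at least $-r$, so some buffered observation has $u'\xi_j\ge-r$. Hence

$$u'\tilde G_n\ge\max(u'\xi_{T(n)},-r)-\psi/2.$$

At most one step of the block is not greedy, and $\alpha_n/\alpha_s\to1$ uniformly on the block. For large $n_0$, (12) thus gives $u'(\theta_{s'}-\theta_s)\ge2\psi\ell_s$. By (7), (13) and (b), it follows that $\|D_{s'}\|\le\|D_s\|-\psi\ell_s$.

Using (13) in the case $\|D_s\|<\Lambda\ell_s$, we obtain in all cases

$$\|D_{s'}\|\le\max\{\|D_s\|-\psi\ell_s,\ (\Lambda+2\Gamma)\ell_s\}.$$

For large $n_0$, this preserves the bound $\|D_s\|\le2\varepsilon_0$. The sum of $\ell_s$ over the blocks diverges, so the bound $\|D_s\|\le(\Lambda+3\Gamma)\ell_s$ is reached by a deterministic time $n_1$. It then persists, because $\ell_{s'}/\ell_s\to1$. Finally, (13) extends the bound to the times within each block. ∎

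Each construction follows the same plan. We add to $\mathcal E$ some requirements that do not involve $m$. We then fix $n_0$ so that $\mathbb P[\mathcal E]\ge1-\delta/2$ and (b) holds on $\mathcal E$. The constants used to check (b) will not depend on $n_0$.

For large $m$, we also have $\|q_0\|\le m^{3/4}$ with probability at least $1-\delta/2$, and we work on both events. Since $q_n$ has bounded increments, $\|q_n\|\le2m^{3/4}$ for $n\le n_1$ when $m$ is large. A first violation of the bound in (a) can therefore occur only at some $N>n_1$. Lemma 3 applies up to that time, and we derive a contradiction. All implied constants in these arguments are deterministic and independent of $m$ and $N$.

**Proof of Theorem 3.** Let $\mu=1/d$. Since $\kappa>\kappa^*$, we can choose $r<M/\sqrt d$, $0<\rho'<\rho<r\kappa$ and $\eta>0$ such that

$$(1-\mu)\rho'/\nu>\sigma/\sqrt{d\nu}+3\eta.\tag{14}$$

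*The guide.* Under (3), let the $i$th coordinate of $\check\beta_n$ be the midrange of the responses among $Z_1,\ldots,Z_n$ in coordinate $i$, or zero if there are none. The probability that none of their noises is within $x$ of $M$ is at most $e^{-c_0xn/d}$, and likewise for $-M$. We may thus add to $\mathcal E$ the requirement that $\|\check\beta_n-\beta^*\|\le n^{-3/4}$ for all $n\ge n_0$. Without (3), take $\check\beta_n=\beta^*$.

Starting from $z_{n_0}=0$, define

$$F_n=\frac{\rho z_n}{\max(\eta,\|z_n\|/a_n)},\qquad g_n=\frac{z_n-F_n}{n+1},\qquad y_n=\check\beta_n+g_n,$$

$$z_{n+1}=z_n+G(Z_{n+1},\check\beta_n)+(1-\mu)g_n.\tag{15}$$

Note that $\|F_n\|\le\rho a_n$. We will show that the buffer sum $q_n$ follows $F_n$.

*The bound $\|z_n\|=O(a_n)$.* Put $u_k=z_k/\|z_k\|$, using a fixed unit vector where this is undefined. The martingale differences $u_{k-1}'\xi_k$ have conditional variance $\sigma^2/d$. By Lemma 1(a), we may add to $\mathcal E$ the requirement

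$$\sum_{s<k\le n}k^{\mu-1}u_{k-1}'\xi_k\le(\sigma/\sqrt{d\nu}+\eta)\phi_s\qquad(n\ge s\ge n_0).\tag{16}$$

Consider a maximal run of times at which $\|z_k\|>\eta a_k$, and let $s$ be its first time. The step into the run has size $O(1)$, so $\|z_s\|\le2\eta a_s$. If $k-1$ belongs to the run, then

$$z_{k-1}+(1-\mu)g_{k-1}=\left[\Big(1+\frac{1-\mu}{k}\Big)\|z_{k-1}\|-\frac{(1-\mu)\rho a_{k-1}}{k}\right]u_{k-1}.$$

For large $n_0$, the bracket is at least $\eta a_{k-1}/2$. Apply (7) with the increment $G(Z_k,\check\beta_{k-1})=\xi_k+O(k^{-3/4})$. The resulting errors are $O(k^{-3/4}+1/a_k)=o(a_k/k)$. Hence, for large $n_0$,

$$\|z_k\|\le\Big(1+\frac{1-\mu}{k}\Big)\|z_{k-1}\|+u_{k-1}'\xi_k-\frac{(1-\mu)\rho'a_k}{k}.$$

Multiply by $k^{\mu-1}$ and use $k^{\mu-1}(1+(1-\mu)/k)\le(k-1)^{\mu-1}$. Put $K_n=(1-\mu)\rho'\sum_{k>n}k^{\mu-2}a_k$. Summing and using (16), we find that every $n$ in the run satisfies

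$$n^{\mu-1}\|z_n\|\le(\sigma/\sqrt{d\nu}+3\eta)\phi_s-K_s+K_n\le K_n.$$

The last inequality follows from (8) and (14). Since $K_n=O(\phi_n)$, we obtain $\|z_n\|=O(a_n)$ for all $n\ge n_0$.

*Tracking.* It follows that $\|g_n\|=O(a_n/n)$. By (11) and (15), $\|z_t-z_s\|=O(\sqrt{t-s}\log s)$ for $s\le t\le2s$. Since $F_n$ is a Lipschitz function of $(z_n,a_n)$,

$$\|g_t-g_s\|=O\big(s^{-1}\sqrt{t-s}\,\log s\big)\qquad(n_0\le s\le t\le2s).\tag{17}$$

Thus (b) holds with $\tau=1/3$. Let $N$ be the first violation of the bound in (a). Lemma 3 gives $e_n=g_n+O(n^{-2/3})$ for $n_1\le n\le N$.

*The buffer.* Insert this estimate into (6) with $s=n_1$. By (11), $S_{T(N)}-S_N=O(N^{1/3})$, so

$$q_N=q_{n_1}+S_N+(1-\mu)\sum_{n_1<k\le N}g_{k-1}-(N+1)g_N-E_N+O(N^{1/3}),$$

where $E_N=\sum_{n_1<k\le N}(\tilde H_k-\mu I)g_{k-1}$. By (15), the second and third terms on the right sum to $z_N+O(N^{1/4})$. Since $z_N-(N+1)g_N=F_N$,

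$$q_N=q_{n_1}+F_N-E_N+O(N^{1/3}).$$

To bound $E_N$, split its range at the fourth powers. A piece between $j^4$ and $(j+1)^4$ has length $O(j^3)$. By (5), (11) and the trivial bound by its length, the sum of $\tilde H_k-\mu I$ over this piece has norm

$$O\big(j^2\log j+\min(m,j^3)\big).$$

On the piece, $g$ has size $O(j^{-2}\log j)$ and, by (17), oscillation $O(j^{-5/2}\log j)$. Comparing $g$ with its value at the left endpoint bounds the contribution of the piece by

$$O\big(j^{1/2}\log j+\min(m,j^3)\,j^{-2}\log j\big).$$

Summing over $j\le N^{1/4}$ gives $\|E_N\|=O(N^{3/8}\log N+m^{2/3}\log m)$. Therefore

$$\|q_N\|\le\rho a_N+O(N^{2/5}+m^{3/4}).$$

Since $\rho<r\kappa$, the right side is at most $r(m+b_N)$ for every $N$ once $m$ is large. No violation occurs, so $e_n=g_n+O(n^{-2/3})=O(a_n/n)$ for all $n\ge n_1$. ∎

**Proof of Corollary 1.** Take the ordering of Theorem 3 with $\delta=1/2$ and some $\kappa'\in(\kappa^*,\kappa)$. The bound $\|e_n\|_\infty\le\max(M,\|e_0\|_\infty)$ survives restarts. We can therefore choose $m,n_0,n_1,C$ so that, from every possible starting point, the test

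$$\|\theta_k-\check\beta_k\|\le Ca_k/k$$

holds for all $k\ge n_1$ with probability at least $1/2$. Here $k$ counts steps since the restart.

For all $s$ at least some $s_0$, we have $m+\lfloor\kappa'a_k\rfloor\le\lfloor\kappa a_{s+k}\rfloor$ for every $k$. Use the arrival order until $s_0$. Then restart, and run the ordering on the unread stream. Whenever the test fails, use up all observations read so far, restart, and begin a new attempt.

Each attempt uses fresh data and lasts forever with conditional probability at least $1/2$. Thus some attempt lasts forever, almost surely. In that attempt the test always holds, and almost surely $\check\beta_k-\beta^*=O(k^{-3/4})$. This gives (4). ∎

**Proof of Theorem 4.** By (11), uniformly for $\|e\|\le n^{-1/2}\log^2n$,

$$\frac1n\sum_{j=1}^nG(Z_j,\beta^*+e)=\frac{S_n}{n}-He+O(n^{-1}\log^4n).$$

For large $n$, this vector has negative inner product with $e$ on the boundary of the ball. By convexity, empirical risk minimizers exist and lie inside the ball. They therefore satisfy

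$$\hat\beta_n-\beta^*=H^{-1}S_n/n+O(n^{-1}\log^4n).\tag{18}$$

Almost surely, this expansion holds eventually in both the original and the new numbering. The two versions of $S_n$ differ by a bounded amount, so it suffices to prove the theorem in the new numbering.

Take $y_n=\hat\beta_n$, with an arbitrary value if no minimizer exists. By (11) and (18), condition (b) holds with $\tau=1/4$. By the law of the iterated logarithm, we may also require $\|S_n\|\le C_0a_n$ for $n\ge n_0$.

Let $N$ be the first violation of the bound in (a). Lemma 3 gives $\|\theta_n-\hat\beta_n\|=O(n^{-3/4})$, and hence $\|e_n\|\le C_1a_n/n$, for $n_1\le n\le N$. Taking $n_0$ large enough that $T(n)\le2n$ for $n\ge n_0$, we obtain from (6)

$$\|q_N\|\le2m^{3/4}+O(1)+C_2a_N.$$

Here $C_0,C_1,C_2$ depend only on $c$ and the problem. With $\kappa_2=C_2/r$ and $m$ large, this contradicts the violation. ∎

### A.3 The Remaining Learning Rates

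**Proof of Theorem 5.** *Part 1.* Choose $\gamma^*<\gamma'<\min(\gamma,1/2)$, and put $n'=n+\lceil n^{2\gamma'}\rceil$. On a path with $\|e_n\|=O(n^{-\gamma})$, identity (6) gives

$$\|S_{T(n')}-S_{T(n)}\|=O\big(n^w+n^{p-\gamma}+n^{2\gamma'-\gamma}\big)=o(n^{\gamma'}).$$

Along $n=4^j$, these are independent sums of at least $n^{2\gamma'}$ noise vectors. By the central limit theorem, their norms exceed $n^{\gamma'}$ with probabilities bounded away from zero for large $j$. By the second Borel–Cantelli lemma, this happens infinitely often almost surely. Such paths therefore have probability zero.

*Part 2, when $w\le p/2$.* Use the arrival order. Given the features, $e_{n,i}$ is a convex combination of $e_{0,i}$ and independent noises. The weights from steps after $n/2$ are $O(n^{-p})$. Almost surely, coordinate $i$ is updated at least $n/(3d)$ times in $(n/2,n]$ for all large $n$, so the earlier weights total at most $\exp(-n^{1-p}/(3d))$. The squared weights thus sum to $O(n^{-p})$. Hoeffding's inequality and the Borel–Cantelli lemma give $\|e_n\|=O(n^{-p/2}\log n)$ almost surely.

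*Part 2, when $w>p/2$.* We may assume $p/2<\gamma<w$. Choose $\tau$ with $\gamma<p-\tau<1/2$, and follow the plan of Subsection A.2 with the guide

$$y_n=\hat\beta_n+\frac{n^{-\gamma}}{m+b_n}\sum_{j\in B_n}G(Z_j,\hat\beta_n).$$

The average $\bar q_n=q_n/(m+b_n)$ is bounded and has increments $O(n^{-w})$. By (11) and (18),

$$y_n-\beta^*=n^{-\gamma}\bar q_n+O(n^{-1/2}\log n).$$

Since $\gamma+w>p$ and $p-\tau<1/2$, condition (b) holds.

Put $r'=r/\sqrt d$, and let $N$ be the first time at which $\|\bar q_N\|_\infty>r'$. Condition (a) holds before $N$. After enlarging $n_1$, Lemma 3 gives

$$\|e_n-n^{-\gamma}\bar q_n\|_\infty\le r'n^{-\gamma}/4\qquad(n_1\le n\le N).\tag{19}$$

Suppose $\bar q_{N,i}>r'$; the other sign is treated in the same way. Let $s<N$ be the last time with $\bar q_{s,i}\le r'/2$. For large $m$, we have $s\ge n_1$. Then $q_{N,i}-q_{s,i}\ge r'(m+b_N)/2$, and $e_{k,i}\ge r'N^{-\gamma}/4$ for $s<k\le N$.

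Let $A=T(N)-T(s)$. By (11), at least $A/d-\sqrt A\log T(N)$ observations in coordinate $i$ arrive during $(s,N]$. All but at most $m+b_N$ of them are used by time $N$. Hence (6) gives

$$\frac{r'}2(m+b_N)\le C\sqrt A\log N-\frac{r'}{4d}N^{-\gamma}A+\frac{r'}4(m+b_N)+CN^{p-\gamma}.$$

Maximizing over $A\ge0$ yields $m+b_N=O(N^\gamma\log^2N+N^{p-\gamma})$. Since $p-\gamma<\gamma<w$, this fails for every $N$ once $m$ is large. Thus (19) holds for all $n\ge n_1$, and $\|e_n\|=O(n^{-\gamma})$. ∎
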